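Claude

*Autonomous unpublished manuscript*

*Running head:* WHICH EDGES CAN A PHYLOGENETIC MIXTURE FAKE?

# Phylogenetic mixtures cannot fake an edge with twice the substitution probability of the others

Keywords: Phylogenetics; Mixture Model; Model Identifiability; Phase Transition

## Abstract

Sites that share a topology but differ in their branch lengths can together fit an unmixed tree of the wrong topology perfectly. We ask which features of a perfectly fitting tree can still be trusted when nothing is assumed about the number of mixture classes or their branch lengths. Under the two-state symmetric model, an edge must be real if its fitted substitution probability is at least twice that of every other edge, however large the tree. The factor two is optimal. There is a phase transition at substitution probability $1/4$, from which point on an arbitrarily large interior part of a tree can be faked. We also determine exactly which trees can be mimicked by some other topology. Finally, below the transition, a mixture that fakes a sufficiently long edge must misfit some set of at most six taxa by an inverse polynomial amount.

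---

Different genes, and different sites within a gene, seldom share one set of branch lengths. When such sites are pooled, their expected pattern frequencies are a weighted average of those of several trees with a common topology. This average is called a *mixture* on that topology, and the trees being averaged are its *classes*.

Mixtures can conceal the topology (Steel et al., 1994; Štefankovič and Vigoda, 2007). Matsen and Steel (2007) found a particularly troubling instance under the two-state symmetric (CFN) model: two classes on one quartet can reproduce the pattern frequencies of an unmixed quartet of another topology. No test of fit can then reveal the error. Generic identifiability theorems show that such coincidences are exceptional in many settings (Rhodes and Sullivant, 2012). However, their hypotheses concern the unobserved classes.

Here we start from what is observed. Suppose that the pattern frequencies agree with an unmixed tree $S$. Say that a topology $T$ *mimics* $S$ if some mixture on $T$ has these same frequencies. Can one tell from the fitted branch lengths that an edge of $S$ belongs to every topology that mimics $S$? For quartets, Matsen et al. (2008) showed that the answer involves the length of the internal edge relative to the pendant edges. Applied to quartets inside a large tree, such conditions require an edge to be long compared with its distance from the leaves. They leave open whether an edge of fixed length, deep in a tree, can ever be trusted.

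We show that it can. **If every other edge of $S$ has substitution probability at most $p$, then an edge with substitution probability at least $2p$ belongs to every topology that mimics $S$** (Proposition 7). We call this the *doubling rule*. It applies to paths as well as edges. For example, if all edges have the same substitution probability $p\le 0.19$, then two clades three edges apart in $S$ are separated in every mimicking topology.

The rule is sharp for each $p$: an edge with substitution probability below $2p$ can be faked when it lies deep enough in a balanced tree (Table 1). Since substitution probabilities are less than $1/2$, the rule becomes vacuous at $p=1/4$. For $p\ge 1/4$, any fixed interior part of a deep enough balanced tree can be rearranged arbitrarily without changing the pattern frequencies.

These statements come from an exact calculation. An edge of length $t$ has *fidelity* $\theta=e^{-2t}$ and substitution probability $(1-\theta)/2$. A *branch* at a vertex consists of an incident edge, called its basal edge, and everything beyond that edge. We assign an *effective fidelity* $m$ to each branch. For a single pendant edge, $m=\theta$. If the basal edge has fidelity $\theta$ and leads to two branches with effective fidelities $m'$ and $m''$, then
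$$
m=\theta\,\frac{m'+m''}{1+m'm''}. \tag{1}
$$
Consider an internal edge of fidelity $x$. Let the two other branches at one end have effective fidelities $a\ge b$, and those at the other end $c\ge d$. A nearest neighbor interchange across this edge gives a mimicking topology exactly when
$$
x\ge ad,\qquad x\ge bc,\qquad 4bd(ac-x)\le(1-ab)(1-cd)-x(a-b)(c-d) \tag{2}
$$
(Proposition 4). Moreover, if no edge satisfies (2), then no other topology mimics $S$, however different from $S$ it may be (Proposition 5). Thus a linear number of arithmetic operations decides whether the whole fitted topology can be trusted. Only caterpillars, whose internal vertices lie along one path, can pass this test. For other trees one must settle for guarantees about individual edges and paths.

The mechanism goes back to a second observation of Matsen and Steel (2007): mixing can make an edge appear shorter than it is in any class. We find the exact limit of this effect. Mixing within a branch can divide the apparent fidelity of its basal edge by $m$, and by no smaller number, while leaving its other edges unchanged (Proposition 2). The apparent length may even become negative. Thus a whole branch can be made to behave as a single pendant edge of fidelity $m$. Conversely, retaining only the sites at which the taxa of the branch agree reduces it to just such an edge.

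Those sites may be very rare, so it matters whether the guarantees survive an imperfect fit. Proposition 9 gives two answers. For $p<(2-\sqrt2)/4\approx0.146$, the doubling rule with any fixed margin forces a misfit that does not shrink with the number $n$ of taxa. For all $p<1/4$, faking an edge longer than a constant depending on $p$ forces a misfit of order at least $n^{-6}$ on some set of at most six taxa. The transition at $1/4$ is therefore visible with sequences of polynomial length.

The closest earlier work is that of Matsen et al. (2008). They showed that the mixtures on a topology form a polytope, and determined which resolved quartets lie in the polytope of the star tree. We use their description of that polytope. Allman et al. (2012) carried small examples of mimicking to large trees by attaching identical subtrees to all classes. These two results together readily show that non-caterpillars can be mimicked. Our exact criterion requires the attached subtrees to vary as well, and our guarantees require an argument covering all alternative topologies. The inequalities we use are linear in the pattern frequencies, like the linear tests of Štefankovič and Vigoda (2007), but are chosen using the fitted tree.

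Recursion (1) and its critical value are classical in statistical physics, where they describe the Ising model on a tree with all boundary states equal (Lyons, 1989; Pemantle and Peres, 2010). What appears to be new is that they govern mimicking. The familiar phase transition in phylogenetics, which concerns ancestral states and sequence length, occurs at $(2-\sqrt2)/4$ (Evans et al., 2000; Mossel, 2004; Daskalakis et al., 2011). In branch lengths that transition is at $(\ln 2)/4$, whereas ours is at $(\ln 2)/2$.

Two questions remain open. Does a polynomial misfit bound hold for all edges above the doubling threshold when $(2-\sqrt2)/4\le p<1/4$? And is there an efficient exact test of whether one specified edge belongs to every mimicking topology? We also make no attempt to minimize the number of classes in our constructions. The guarantees hold for any number.

## References

Allman, E. S., J. A. Rhodes, and S. Sullivant. 2012. When do phylogenetic mixture models mimic other phylogenetic models? Syst. Biol. 61:1049–1059.

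Daskalakis, C., E. Mossel, and S. Roch. 2011. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. Probab. Theory Related Fields 149:149–189.

Evans, W., C. Kenyon, Y. Peres, and L. J. Schulman. 2000. Broadcasting on trees and the Ising model. Ann. Appl. Probab. 10:410–433.

Lyons, R. 1989. The Ising model and percolation on trees and tree-like graphs. Comm. Math. Phys. 125:337–353.

Matsen, F. A., E. Mossel, and M. Steel. 2008. Mixed-up trees: the structure of phylogenetic mixtures. Bull. Math. Biol. 70:1115–1139. Numbering follows arXiv:0705.4328.

Matsen, F. A., and M. Steel. 2007. Phylogenetic mixtures on a single tree can mimic a tree of another topology. Syst. Biol. 56:767–775.

Mossel, E. 2004. Phase transitions in phylogeny. Trans. Amer. Math. Soc. 356:2379–2404.

Pemantle, R., and Y. Peres. 2010. The critical Ising model on trees, concave recursions and nonlinear capacity. Ann. Probab. 38:184–206.

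Rhodes, J. A., and S. Sullivant. 2012. Identifiability of large phylogenetic mixture models. Bull. Math. Biol. 74:212–231.

Semple, C., and M. Steel. 2003. Phylogenetics. Oxford University Press.

Steel, M. A., L. A. Székely, and M. D. Hendy. 1994. Reconstructing trees when sequence sites evolve at variable rates. J. Comput. Biol. 1:153–163.

Štefankovič, D., and E. Vigoda. 2007. Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. J. Comput. Biol. 14:156–189.

## Appendix

We first treat quartets and mixtures within a single branch. Combining the two gives the exact criterion (2), from which we derive the doubling rule. Approximate fits come last.

Trees are unrooted and binary, apart from the four-leaf star. The fitted tree $S$ has $n\ge4$ leaves and fidelities in $(0,1)$. We write $\theta(u,v)$ for the product of its fidelities along the path from $u$ to $v$. A mixture may use any probability distribution on fidelities in $[0,1]$. It is *proper* if it has finitely many classes, all with fidelities in $(0,1)$, that is, with positive finite branch lengths.

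### *Fourier coordinates and mixture polytopes*

Write the states as $\sigma_i=\pm1$. A CFN pattern distribution is determined by the numbers $q_Z=\mathbb E\prod_{i\in Z}\sigma_i$ for leaf sets $Z$ of even size. On an unmixed tree,
$$
q_Z=\prod_e\theta(e), \tag{3}
$$
where $e$ ranges over the edges with an odd number of members of $Z$ on each side (Semple and Steel, 2003, Section 8.6). We also use (3) formally when a fidelity exceeds one. Mixing averages the vectors $q$, and deleting taxa turns a mixture into a mixture on the restricted topology. We need four further facts.

*Clusters.* Formula (3) is affine in each fidelity, so every mixture is a mixture of classes with fidelities in $\{0,1\}$ (Matsen et al., 2008, Corollary 17). In such a class, call the edges of fidelity one *open*. The open clusters receive independent uniform states. Thus $q_Z=1$ if every cluster contains an even number of members of $Z$, and $q_Z=0$ otherwise. In particular, the mixtures on a topology form a compact polytope.

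*Interior points.* The proper mixtures form a convex set whose closure is this polytope. Hence every interior point of the polytope, within the space $q_\emptyset=1$, is a proper mixture.

*Gluing.* Join two trees at a leaf $y$ of each and suppress $y$, multiplying the two pendant fidelities. By (3), the resulting vector is $q_Z=q'_{Z'}q''_{Z''}$. Here $Z'$ and $Z''$ are the parts of $Z$ in the two trees, with $y$ added if those parts are odd. This operation is bilinear. Therefore gluing mixtures gives a mixture, and gluing proper mixtures gives a proper mixture.

*The star.* A four-leaf vector with $q_\emptyset=1$ is a mixture on the star exactly when its pattern probabilities are nonnegative and $q_{ij}\ge q_{1234}\ge0$ for all six pairs $i,j$ (Matsen et al., 2008, Observation 20).

**Lemma 1.** *Consider the quartet $AB|CD$ with internal fidelity $x$ and respective pendant fidelities $a\ge b$ and $c\ge d$, all in $(0,1)$. It is mimicked by $AC|BD$ exactly when $x\ge ac$, and by $AD|BC$ exactly when (2) holds. The condition $x\ge ac$ implies (2). If (2) holds strictly, as it does when $x>ac$, the mixture on $AD|BC$ can be taken to be proper.*

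*Proof.* Every class on $AC|BD$ satisfies $q_{BD}\ge q_{ABCD}$, which for our quartet says $x\ge ac$. Conversely, if $x\ge ac$, the quartet is a mixture on the star, and hence on every topology.

The only cluster partition on $AD|BC$ that is unavailable on the star is $\{A,D\},\{B,C\}$. Call its vector $z$. It has $z_\emptyset=z_{AD}=z_{BC}=z_{ABCD}=1$, and its other coordinates vanish. It gives probability $1/2$ to the constant patterns and $1/2$ to the patterns separating $AD$ from $BC$. Our quartet gives the latter patterns total probability $\pi>0$, where
$$
8\pi=(1-ab)(1-cd)-x(a-b)(c-d).
$$
It gives the constant patterns probability greater than $\pi$, because its Fourier coordinates are positive.

We need $\lambda\ge0$ such that $q-\lambda z$ is a nonnegative multiple of a star mixture. The star inequalities for the pairs $AD$ and $BC$ say that $x\ge bc$ and $x\ge ad$. The others reduce to
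$$
\max(0,\;abcd-xbd)\le\lambda\le\min(abcd,\;2\pi).
$$
Such a $\lambda$ exists exactly when the last inequality of (2) holds.

If (2) is strict, choose $\lambda$ strictly between these bounds. All the star inequalities are then strict, so the same $\lambda$ works for all nearby $q$. Hence $q$ is an interior point. ∎

### *Mixtures within a branch*

We use the same letter for a branch and its set of leaves. Let $Y$ be a branch based at a vertex $o$, with fidelities in $[0,1]$. A *weight* on $Y$ is a nondecreasing function $\varphi:\{-1,1\}^Y\to[0,1]$ that is not identically zero. By the symmetry of the two states, there are numbers $F>0$ and $m(\varphi)$ such that
$$
\mathbb E[\varphi(s\sigma_Y)\mid\sigma_o]=F\,(1+m(\varphi)\,s\sigma_o),\qquad s=\pm1. \tag{4}
$$
We have $m(\varphi)\le1$ because $\varphi\ge0$. We have $m(\varphi)\ge0$ because, in the cluster description, changing the state of the cluster of $o$ from $-1$ to $+1$ cannot decrease $\varphi(\sigma_Y)$.

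Suppose that $\varphi$ is a product of weights on the two sub-branches. At the vertex where they meet,
$$
F'(1+m'\sigma)\,F''(1+m''\sigma)=F'F''(1+m'm'')\Big(1+\frac{m'+m''}{1+m'm''}\,\sigma\Big).
$$
Averaging across the basal edge shows that $m(\varphi)$ obeys (1), and that $F\ge F'F''$. In particular, the effective fidelity of $Y$ is $m(\varphi)$ for the *unanimity weight*, the indicator that all leaves of $Y$ have state $+1$. In $S$, effective fidelities lie in $(0,1)$ and are at most the basal fidelities.

**Proposition 2.** *Let a branch of $S$ have basal fidelity $\theta$ and effective fidelity $m$, and regard its base as an extra leaf. For $\mu>0$, formally replace $\theta$ by $\theta/\mu$. The resulting vector is a mixture on the topology of the branch exactly when $\mu\ge m$. It is a proper mixture when $\mu>m$.*

*Proof.* The pattern with $-1$ at the base and $+1$ at all other leaves receives probability $F(1-m/\mu)/2$. Thus $\mu\ge m$ is necessary. By compactness, it remains to treat $\mu>m$. We use induction, the case of a single edge being immediate.

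First consider any three-leaf vector, with pair coordinates $r_1\ge r_2\ge r_3$. It equals
$$
r_3(1,1,1)+(r_1-r_3)(1,0,0)+(r_2-r_3)(0,1,0)+(1-r_1-r_2+r_3)(0,0,0),
$$
and the four vectors shown are cluster classes. Hence the open set on which all $r_i>0$, and $r_i+r_j-r_k<1$ for all distinct $i,j,k$, consists of mixtures. Being interior points, they are proper mixtures.

Now let the two sub-branches have effective fidelities $m'$ and $m''$, and put $\lambda=\theta/\mu$. Since $\mu>m$, we can choose $\mu'\in(m',1)$ and $\mu''\in(m'',1)$ with
$$
\lambda\,\frac{\mu'+\mu''}{1+\mu'\mu''}<1.
$$
The addition formula for $\tanh$ gives
$$
\frac{|\mu'-\mu''|}{1-\mu'\mu''}\le\frac{\mu'+\mu''}{1+\mu'\mu''}.
$$
Together these inequalities place $(\lambda\mu',\lambda\mu'',\mu'\mu'')$ in the open set above. So the three-leaf tree with formal fidelities $\lambda,\mu',\mu''$ is a proper mixture.

By induction, so are the two sub-branches with their basal fidelities divided by $\mu'$ and $\mu''$. Gluing these three pieces gives the required vector. ∎

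### *Which trees can be mimicked*

Let $u$ and $v$ be distinct internal vertices of $S$. Let $A,B$ be the branches at $u$, and $C,D$ those at $v$, that point away from the path between them. The *effective quartet* of $(u,v)$ is $AB|CD$ with internal fidelity $\theta(u,v)$ and with the four effective fidelities on its pendant edges.

We say that $T$ *crosses* $(u,v)$ if, in the restriction of $T$ to $A\cup B\cup C\cup D$, these four sets are the four branches around an edge and are paired as $AC|BD$ or $AD|BC$. The topology of $T$ within each set is arbitrary.

**Lemma 3.** *If $T$ mimics $S$ and crosses $(u,v)$, then the corresponding pairing mimics the effective quartet of $(u,v)$. In particular, (2) holds with $x=\theta(u,v)$.*

*Proof.* Choose a weight $\varphi_Y$ for each of the four sets $Y$. Take any unmixed tree in which they are the four branches around an edge. Condition on the states at the ends of that edge and apply (4). For $s\in\{-1,1\}^4$ this gives
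$$
\mathbb E\prod_Y\varphi_Y(s_Y\sigma_Y)=16F_AF_BF_CF_D\,P(s). \tag{5}
$$
Here $P$ is the distribution of the quartet with the same pairing, the same internal fidelity, and pendant fidelities $m(\varphi_Y)\in[0,1]$.

Use unanimity weights and delete all other taxa. For $S$, the left side of (5) is proportional to the distribution of the effective quartet. It is also linear in the pattern distribution. Computing it class by class on $T$ and normalizing therefore expresses the effective quartet as a mixture on the pairing given by $T$. Lemma 1 now gives (2). ∎

**Proposition 4.** *Let $AB|CD$ be an internal edge of $S$ with fidelity $x$ and surrounding effective fidelities $a\ge b$ and $c\ge d$. The nearest neighbor interchange $AC|BD$ mimics $S$ exactly when $x\ge ac$. The interchange $AD|BC$ mimics $S$ exactly when (2) holds, and it does so by a proper mixture if (2) is strict.*

*Proof.* Necessity follows from Lemmas 1 and 3.

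For sufficiency, divide the basal fidelities of $A,B,C,D$ by $a,b,c,d$. The four resulting vectors are mixtures by Proposition 2, and gluing them to the effective quartet recovers $S$. By Lemma 1 the effective quartet is a mixture on the new pairing. Hence $S$ is a mixture on the new topology.

If (2) is strict, first multiply $a,b,c,d$ by a common factor slightly greater than one. All five pieces are then proper mixtures. ∎

**Proposition 5.** *Some topology other than that of $S$ mimics $S$ if and only if some internal edge satisfies (2). If $S$ is not a caterpillar, it is mimicked by a proper mixture on another topology, whatever its branch lengths.*

*Proof.* Suppose that, at some internal vertex, a branch of greatest effective fidelity begins with an internal edge. Label the other two branches at this vertex $A$ and $B$. The fidelity of that edge satisfies $x\ge a>ac$, so (2) holds strictly. Every non-caterpillar has a vertex with three internal edges, so Proposition 4 proves the last assertion. It also proves the "if" direction.

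Now suppose that no edge satisfies (2). By the preceding argument, the greatest effective fidelity at each internal vertex belongs to a pendant edge. Thus $S$ is a caterpillar. Let its internal vertices be $v_1,\dots,v_{n-2}$ in order. Give the label $i$ to a leaf at $v_i$ whose pendant fidelity $a_i$ is greatest. Label the remaining leaves at $v_1$ and $v_{n-2}$ by $0$ and $n-1$.

Failure of (2) implies $\theta(v_i,v_{i+1})<a_ia_{i+1}$. So for $i<j<k<l$,
$$
\frac{q_{il}}{q_{ijkl}}=\frac{\theta(v_j,v_k)}{a_ja_k}<1.
$$
Any mixture on $il|jk$ has $q_{il}\ge q_{ijkl}$. Therefore a topology $T$ that mimics $S$ displays no quartet $il|jk$ with $i<j<k<l$.

It follows that each cherry of $T$, meaning a pair of leaves with a common neighbor, contains exactly one of $0$ and $n-1$. Hence $T$ is a caterpillar with these two leaves at opposite ends. The leaves $1,\dots,n-2$ occur in some order along the path from $0$ to $n-1$.

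Suppose that this order is not increasing. Let $j$ be the first position occupied by a different leaf $k$, so that $k>j$. If $k>j+1$, then $T$ displays the forbidden quartet $\{0,k\}|\{j,j+1\}$. Thus $k=j+1$. If the next leaf were some $l\ne j$, then $T$ would display the forbidden quartet $\{j+1,l\}|\{j,n-1\}$. So $j$ and $j+1$ have exchanged positions.

This means that $T$ crosses $(v_j,v_{j+1})$. By Lemma 3 that edge satisfies (2), a contradiction. ∎

Trees that cannot be mimicked exist for every $n$. Take a caterpillar with internal fidelities $1/2$, and let its pendant fidelities tend to one. At the outermost internal edges, one of the first two inequalities of (2) fails in the limit. At the other internal edges, the third becomes $1/2\le1/8$.

### *The doubling rule*

For distinct internal vertices $u,v$ of $S$, put $U=A\cup B$ and $V=C\cup D$ in the notation above. We say that $T$ *separates* $U$ from $V$ if some edge of $T$ has $U$ on one side and $V$ on the other. When $u$ and $v$ are adjacent, this says that $T$ contains the split of the edge $uv$. Root $S$ at an interior point of the path from $u$ to $v$.

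**Lemma 6.** *If $T$ does not separate $U$ from $V$, then $T$ crosses a pair $(u',v')$, where $u'$ is $u$ or a descendant of $u$, and $v'$ is $v$ or a descendant of $v$.*

*Proof.* Write $T(Z)$ for the smallest subtree of $T$ containing the leaf set $Z$. By hypothesis, $T(U)$ meets $T(V)$. Among clades $U'\subseteq U$ and $V'\subseteq V$ of $S$ for which $T(U')$ meets $T(V')$, choose a pair minimizing $|U'|+|V'|$. Neither clade is a single leaf. Let their roots be $u',v'$, and their child clades $A',B'$ and $C',D'$.

By minimality, $T(A')$ and $T(B')$ both miss $T(V')$. They also miss each other, since otherwise their union would be $T(U')$. Thus $T(U')$ consists of these two subtrees and a path $P$ joining them. Likewise, $T(V')$ consists of $T(C')$ and $T(D')$, both missing $T(U')$, and a joining path $Q$.

Consequently $T(U')\cap T(V')=P\cap Q$ is a path interior to both $P$ and $Q$. It contains an edge, because vertices have degree at most three. Each of its ends leads to one of $A',B'$ and one of $C',D'$. Hence $T$ crosses $(u',v')$. ∎

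Fix $0<p<1/2$ and put
$$
\eta=1-2p,\qquad g(m)=\frac{2\eta m}{1+m^2},\qquad m_*=\sqrt{\max(1-4p,\,0)}.
$$
The function $g$ is strictly increasing on $[0,1]$ and fixes $m_*$. It satisfies $g(m)<m$ for $m>m_*$, and $g(m)>m$ for $0<m<m_*$. Thus its iterates converge to $m_*$ from any point of $(0,1]$. Also $\eta>m_*$, since $\eta^2>2\eta-1$.

Let $Y_h$ be the balanced branch with $2^h$ leaves and all fidelities equal to $\eta$. Its effective fidelity is the iterate $m_h=g^h(\eta)$, which decreases to $m_*$.

**Proposition 7.**

*(i) Suppose that every edge of $S$ below $u$ or $v$ has substitution probability at most $p$. If the path from $u$ to $v$ has substitution probability $(1-\theta(u,v))/2\ge2p$, then every topology that mimics $S$ separates $U$ from $V$.*

*(ii) Let $0<p'<\min(2p,1/2)$. Form $S$ from an edge with substitution probability $p'$ and four copies of $Y_h$. For all large $h$, a proper mixture on a topology lacking this edge mimics $S$.*

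*(iii) Let $p\ge1/4$. Let $R$ be any tree with fidelities in $(0,1)$, and $R'$ any topology on the same leaves. Form $S$ from $R$, and the topology $T$ from $R'$, by replacing each pendant edge with $Y_h$. For all large $h$, a proper mixture on $T$ mimics $S$.*

*Proof.* (i) The hypothesis says that $0<\theta(u,v)\le1-4p=m_*^2$. By (1) and induction, every branch whose fidelities are at least $\eta$ has effective fidelity greater than $m_*$. Suppose that a mimicking topology fails to separate $U$ from $V$. Lemmas 6 and 3 give a pair $(u',v')$ satisfying (2). For this pair,
$$
\theta(u,v)\ge\theta(u',v')\ge ad>m_*^2,
$$
a contradiction.

(ii) Here $x=1-2p'>m_*^2$. For large $h$ we have $x>m_h^2=ac$, and Proposition 4 applies.

(iii) Give every pendant edge of $R$ fidelity $\mu$. Its vector then has the form $q_Z=\gamma_Z\mu^{|Z|}$, with $\gamma_Z>0$ independent of $\mu$.

For each even leaf set $Z'$, consider the class on $R'$ whose open edges are the internal edges and the pendant edges of $Z'$. Its $Z$-coordinate is one if $Z\subseteq Z'$, and zero otherwise. These vectors form a basis. The coefficients of $q$ in this basis solve the triangular system $q_Z=\sum_{Z'\supseteq Z}w_{Z'}$. Descending induction on $|Z|$ gives
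$$
w_Z=\gamma_Z\mu^{|Z|}+O(\mu^{|Z|+2}).
$$
For small $\mu$ these coefficients are positive, and they sum to $q_\emptyset=1$. Thus $q$ is interior to the mixture polytope of $R'$.

Fix such a $\mu$. Since $m_*=0$, we have $m_h<\mu$ for large $h$. Glue to each leaf a copy of $Y_h$ with its basal fidelity divided by $\mu$. This recovers $S$, and by Proposition 2 it is a proper mixture on $T$. ∎

In the trees of part (ii), every branch pointing away from the central edge has effective fidelity at least $m_h$. The proof of (i), together with Proposition 4, therefore shows that the central edge belongs to every mimicking topology exactly when $x<m_h^2$. This gives Table 1.

### *Approximate fits*

In a branch with base $o$, let $h(w)$ be the number of edges from the far end of the basal edge to the vertex $w$. We call this the *depth* of $w$. The sum of $2^{-h(j)}$ over the leaves $j$ below $w$ equals $2^{-h(w)}$. Put
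$$
\omega_j=\frac{2^{-h(j)}}{\theta(o,j)},\qquad \omega(Z)=\sum_{j\in Z}\omega_j .
$$
The next lemma will control large open clusters using triples of leaves.

**Lemma 8.** *Let $\eta>1/2$. There is $\kappa\ge1$, depending only on $\eta$, such that every branch $Y$ with fidelities at least $\eta$ admits coefficients $0\le c_J\le\kappa$, indexed by ordered triples $J$ of distinct leaves, with the following properties.*

*(a) $\sum_Jc_J\,q_{J\cup\{o\}}\le\kappa$.*

*(b) Every $Z\subseteq Y$ with $\omega(Z)\ge8$ satisfies $\omega(Z)^3\le4\sum_{J\subseteq Z}c_J$.*

*Proof.* Put $\rho=(2\eta)^{1/3}>1$ and choose an integer $r$ with $\rho^r\ge4$. Note that $\omega_j\le2(2\eta)^{-h(j)}$.

Partition the leaves below a vertex $w$ into *cells*: one for each descendant at depth $h(w)+r$, and one for each leaf of smaller depth. Call a triple *spread at $w$* if it lies in three different cells of $w$. Define
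$$
c_J=\Big(\prod_{j\in J}\omega_j\Big)\sum_{w:\;J\text{ spread at }w}(2\eta)^{h(w)}.
$$
Each $w$ in this sum is an ancestor of the first leaf of $J$. Summing a geometric series gives $c_J\le16\eta/(2\eta-1)$.

For (a), let $J$ be spread at $w$, and let $w'$ be the deepest common ancestor of two of its members. Then $h(w')<h(w)+r$, and (3) gives
$$
q_{J\cup\{o\}}\prod_{j\in J}\omega_j=\theta(o,w')^{-2}\prod_{j\in J}2^{-h(j)}\le\eta^{-2h(w)-2r}\prod_{j\in J}2^{-h(j)}.
$$
There are at most $2^h$ vertices of depth $h$. So the sum in (a) is at most
$$
\sum_{h\ge0}2^h(2\eta)^h\,\eta^{-2h-2r}\,2^{-3h}=\eta^{-2r}\sum_{h\ge0}(2\eta)^{-h}<\infty .
$$
Take $\kappa$ to be the larger of this bound and $16\eta/(2\eta-1)$.

For (b), let $M_w$ be the $\omega$-mass of the part of $Z$ below $w$. Choose $w$ maximizing $\rho^{h(w)}M_w$. Then $M_w\ge\rho^{-h(w)}\omega(Z)$. Every leaf has $\rho^{h(j)}\omega_j\le2$, so $w$ is not a leaf.

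Each cell of $w$ contains at most $M_w/4$ of this mass. For a cell at depth $h(w)+r$, this follows from maximality and $\rho^r\ge4$. For a single leaf $j$, it follows from $\omega_j\le2\rho^{-h(w)}\le M_w/4$.

Draw three leaves independently from the part of $Z$ below $w$, with probabilities proportional to $\omega$. Each pair shares a cell with probability at most $1/4$. So the triple is spread at $w$ with probability at least $1/4$. Therefore
$$
\sum_{J\subseteq Z}c_J\ge\tfrac14\rho^{3h(w)}M_w^3\ge\tfrac14\omega(Z)^3. \qquad∎
$$

**Proposition 9.** *Suppose that every edge of $S$ below $u$ or $v$ has substitution probability at most $p<1/4$. Let $\tilde q$ be any mixture on a topology $T$ that does not separate $U$ from $V$.*

*(i) Suppose that $p<(2-\sqrt2)/4$, and that the path from $u$ to $v$ has substitution probability at least $2p+\varepsilon$, where $\varepsilon>0$. Then the total variation distance between the mixture and $S$ is at least a positive constant depending only on $p$ and $\varepsilon$.*

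*(ii) There are $x_0,c_0>0$, depending only on $p$, such that if $\theta(u,v)\le x_0$, then $|\tilde q_Z-q_Z|\ge c_0n^{-6}$ for some set $Z$ of at most six leaves.*

*Proof.* Take the pair $(u',v')$ from Lemma 6, and put $x=\theta(u',v')\le\theta(u,v)$. Label its four branches so that $S$ pairs them as $AB|CD$ and $T$ pairs them as $AC|BD$. Delete all other taxa. No ordering of effective fidelities is assumed in this proof.

(i) We replace unanimity by weights built from the weighted majority estimator of Evans et al. (2000). Since $2\eta^2>1$, the sum $L=\sum_{h\ge0}(2\eta^2)^{-h}$ is finite. For a vertex $z$ in one of the four branches, put
$$
W_z=\sum_{j\text{ below }z}\frac{2^{h(z)-h(j)}}{\theta(z,j)}\,\sigma_j .
$$
Then $\mathbb E[W_z\mid\sigma_z]=\sigma_z$. Grouping pairs of leaves by their last common ancestor gives $\mathbb E[W_z^2\mid\sigma_z]\le L$. Let $f(t)=\max(-1,\min(1,t))$. Since $|f(t)-t|\le t^2/4$,
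$$
\mathbb E[f(W_z/L)\mid\sigma_z=1]\ge\frac{3}{4L}.
$$

For a depth $k$ to be chosen, define
$$
\varphi_Y=\prod_{z:\;h(z)=k}\frac{1+f(W_z/L)}2\;\prod_{j\in Y:\;h(j)<k}\frac{1+\sigma_j}2 .
$$
This is a weight with at most $2^k$ factors, each of mean $1/2$. By the product rule following (4), under $S$ it satisfies
$$
F_Y\ge2^{-2^k},\qquad m(\varphi_Y)\ge g^k\big(\min\{3\eta/(4L),\,m_*\}\big).
$$
Choose $k$, depending only on $p$ and $\varepsilon$, so that the square of this last bound is at least $m_*^2-\varepsilon$. Write $a,b,c,d$ for the four values $m(\varphi_Y)$. Since $0<x\le m_*^2-2\varepsilon$, we have $ac\ge\varepsilon$ and $bd-x\ge\varepsilon$.

Now consider the statistic
$$
H(\sigma)=\sum_{s\in\{-1,1\}^4}(s_As_C-s_As_Bs_Cs_D)\prod_Y\varphi_Y(s_Y\sigma_Y),
$$
which satisfies $|H|\le32$. Every quartet on $AC|BD$ has $q_{AC}\ge q_{ABCD}$. So by (5), $H$ has nonnegative mean under every class on $T$. Under $S$ its mean is
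$$
16F_AF_BF_CF_D\,(xac-abcd)\le-16\cdot2^{-4\cdot2^k}\varepsilon^2 .
$$
This proves (i).

(ii) Let $\delta$ be the largest value of $|\tilde q_Z-q_Z|$ with $|Z|\le6$. Represent the mixture as a random set of open edges in the restricted tree $T$. For each of the four branches $Y$, let $Y^\circ$ be the set of its leaves joined to its base in $T$ by open edges. Using the coefficients computed from $S$, put
$$
M_Y=\omega(Y^\circ),\qquad\Psi_Y=\sum_{J\subseteq Y^\circ}c_J .
$$

Take $i\in A$, $j\in B$, $k\in C$ and $l\in D$, and a triple $J$ in $B$. In $T$, the branches $A,C$ share a base, as do $B,D$. The cluster description therefore gives
$$
\begin{aligned}
\mathbb P(i\in A^\circ,\ k\in C^\circ)&=\tilde q_{ik},\\
\mathbb P(i\in A^\circ,\ j\in B^\circ,\ k\in C^\circ,\ l\in D^\circ)&=\tilde q_{ijkl},\\
\mathbb P(i\in A^\circ,\ J\subseteq B^\circ,\ k\in C^\circ,\ l\in D^\circ)&\le\tilde q_{\{i,k,l\}\cup J}.
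\end{aligned}
$$
The last line holds because, on that event, every cluster contains an even number of the six leaves. The corresponding coordinates of $S$ are
$$
\begin{aligned}
q_{ik}&=x\,\theta(u',i)\,\theta(v',k),\\
q_{ijkl}&=\theta(u',i)\,\theta(u',j)\,\theta(v',k)\,\theta(v',l),\\
q_{\{i,k,l\}\cup J}&=\theta(u',i)\,q_{J\cup\{u'\}}\,\theta(v',k)\,\theta(v',l).
\end{aligned}
$$

Multiply by the coefficients $\omega$ and $c_J$, and sum. All these coefficients are bounded in terms of $p$. Using Lemma 8(a), we obtain
$$
\begin{aligned}
\mathbb E[M_AM_C]&\le x+O(n^6\delta),\\
\mathbb E[M_AM_BM_CM_D]&\ge1-O(n^6\delta),\\
\mathbb E[M_A\Psi_BM_CM_D]&\le\kappa+O(n^6\delta),
\end{aligned}
$$
where the implied constants depend only on $p$. The last bound also holds with $B$ and $D$ exchanged.

Set $K=8\sqrt\kappa\ge8$. If $M_Y>K$, then Lemma 8(b) gives $M_Y\le4\Psi_Y/K^2$. Hence, for every set of open edges,
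$$
M_BM_D\le K^2+\frac4{K^2}\,(\Psi_BM_D+M_B\Psi_D).
$$
Multiplying by $M_AM_C$ and taking expectations yields
$$
1\le64\kappa x+\tfrac18+O(n^6\delta).
$$
With $x_0=1/(128\kappa)$, the first two terms total at most $5/8$. Thus $\delta\ge c_0n^{-6}$. ∎

For a given $S$, part (i) uses one of $O(n^2)$ bounded statistics, and part (ii) uses one of $O(n^6)$. By Hoeffding's inequality and a union bound, $S$ can therefore be tested against all the mixtures in question at once. For any fixed error probability, $O(\log n)$ independent sites suffice in case (i), and $O(n^{12}\log n)$ suffice in case (ii).

---

**Table 1.** Critical substitution probabilities $(1-m_h^2)/2$, rounded. A central edge joins four balanced branches, whose edges all have substitution probability $p$. The central edge belongs to every mimicking topology exactly when its substitution probability exceeds the critical value.

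| $p$ | 4 taxa | 8 taxa | 16 taxa | 32 taxa | limit |
|---|---|---|---|---|---|
| 0.10 | 0.180 | 0.195 | 0.199 | 0.200 | 0.2 |
| 0.20 | 0.320 | 0.360 | 0.377 | 0.386 | 0.4 |
| 0.25 | 0.375 | 0.420 | 0.441 | 0.453 | 0.5 |
| 0.30 | 0.420 | 0.462 | 0.479 | 0.488 | 0.5 |
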